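# Normalization by Regular Forbidden Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every finite weakly orthogonal first-order term rewriting system has a normalizing one-step strategy computed by a finite tree automaton. The strategy has no memory, adds nothing to the terms, and for a fixed system finds its redex in linear time. No sequentiality assumption is needed, so parallel or and Berry's function are covered. The strategy amounts to a finite set of forbidden patterns whose variables range over regular sets of terms. For such patterns we solve the synthesis problem in the following sense. From a finite weakly orthogonal system we compute patterns under which ground rewriting terminates and always ends in a strong head-normal form, provided that any restriction of the rewrite relation achieves this. Ordinary forbidden patterns do not suffice, even for a weakly normalizing orthogonal constructor system.

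## 1 Introduction and Overview

A restriction of a term rewriting system (TRS) should remove infinite reductions while keeping those that produce results. Gramlich and Schernhammer [9] introduced *forbidden patterns* for this purpose. They gave a criterion ensuring that restricted normal forms are head-normal forms, and a method for proving termination of the restricted relation. They left open how to find suitable patterns automatically. Their later synthesis procedure [10] adds patterns during a termination proof, without a guarantee of finding suitable ones when they exist.

The following example shows the main difficulty.

**Example 1.** Suppose that a TRS contains the rules for *parallel or*:

$$\mathsf{or}(\mathsf{true},x)\to\mathsf{true}\qquad \mathsf{or}(x,\mathsf{true})\to\mathsf{true}\qquad \mathsf{or}(\mathsf{false},\mathsf{false})\to\mathsf{false}.$$

In $\mathsf{or}(s,t)$ one argument may reduce to $\mathsf{true}$ while the other diverges, and in general we cannot decide which. If both arguments are left unrestricted, the divergent one can run forever. An interpreter would alternate between them, but a restriction cannot remember whose turn it is. It sees only the current term.

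Huet and Lévy [11] avoid this difficulty by assuming strong sequentiality. Larger classes in which tree automata find needed redexes were studied by Comon [4] and by Durand and Middeldorp [6]. These methods do not cover all orthogonal systems, where needed redexes are not computable. Nor do they cover Example 1, where needed redexes may not exist.

Kennaway [13] proved that a computable normalizing one-step strategy without memory nevertheless exists for weakly orthogonal systems. Antoy and Middeldorp [1] gave a simpler one, which normalizes all almost orthogonal systems and some others. These strategies compare sizes of terms and search for cyclic reductions in order to choose a single step. We know of no earlier polynomial bound on the cost of this choice for all orthogonal systems.

We show that a finite automaton can make the choice. All TRSs in this paper are finite and first-order.

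- For every weakly orthogonal TRS one can compute a finite-state normalizing one-step strategy. For almost orthogonal TRSs it is also head-normalizing (Theorem 4).
- For every weakly orthogonal TRS one can compute a set of *regular* forbidden patterns that is ground terminating and yields strong head-normal forms whenever any restriction has these two properties (Theorem 5).
- Ordinary forbidden patterns cannot achieve this, even if non-linear patterns are admitted (Theorem 2).

The construction has two parts. The first is a *clock*: a finite algebra whose value changes infinitely often along every infinite outermost reduction, unless that reduction contracts certain recognizably useless redexes. The second is a scheduler that compares the clocks of the arguments of a term and thereby makes them take turns.

Section 2 fixes notation. Section 3 introduces regular patterns and shows that ordinary ones are too weak. Section 4 constructs the strategy. Sections 5 and 6 treat its results and its termination, and Section 7 discusses related work.

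## 2 Preliminaries

We use the standard notions of term rewriting [18]. Left-hand sides are not variables, and every variable of a right-hand side occurs in the corresponding left-hand side. A left-linear TRS is *weakly orthogonal* if all its critical pairs are trivial. It is *almost orthogonal* if, moreover, all overlaps are at the root. Such systems are confluent. A *head-normal form* is a term that does not reduce to a redex.

Throughout, $\mathcal R$ is a finite left-linear TRS over a finite signature. We work with ground terms. By left-linearity, a term with variables can be evaluated by reading all its variables as one fresh constant. Our constructions ignore sorts, which only serve to single out the terms of interest.

For a redex $t$, let $t^\circ$ be the result of applying the first applicable rule at the root. In weakly orthogonal systems the choice of rule does not matter. We write $t(p)$ for the symbol at position $p$, and $|p|$ for the depth of $p$.

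**Crowns.** Let $\Omega$ be a fresh constant. We call $s$ a *prefix* of $t$, written $s\sqsubseteq t$, if $t$ arises from $s$ by replacing occurrences of $\Omega$. Fix an integer $K\ge1$ exceeding the depth of every position in either side of a rule. The *crown* $\lceil t\rceil$ is obtained from $t$ by replacing all subterms at depth $K$ by $\Omega$.

There are finitely many crowns, and $\lceil t\rceil$ determines which rules apply at the root of $t$. Moreover, $\lceil f(t_1,\dots,t_n)\rceil$ is determined by $f$ and the $\lceil t_i\rceil$. Hence replacing a subterm by one with the same crown changes no crown above it.

**Direct approximants.** Following [11], put

$$\omega(f(t_1,\dots,t_n))=\begin{cases}\Omega&\text{if }f(\omega(t_1),\dots,\omega(t_n))\text{ is a prefix of a redex},\\ f(\omega(t_1),\dots,\omega(t_n))&\text{otherwise.}\end{cases}$$

The test in the first case depends only on the crown. So $\lceil\omega(f(t_1,\dots,t_n))\rceil$ is determined by $f$ and the $\lceil\omega(t_i)\rceil$.

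Call a term *rigid* if none of its subterms other than $\Omega$ is a prefix of a redex. By induction, $\omega(t)$ is the greatest rigid prefix of $t$. No rewrite step touches a rigid prefix, so $t\to t'$ implies $\omega(t)\sqsubseteq\omega(t')$.

A term with $\omega(t)\ne\Omega$ is a *strong head-normal form*. Such a term is a head-normal form. All normal forms and all constructor-rooted terms are strong head-normal forms.

**Fair reductions.** We call a finite or infinite reduction $t_0\to t_1\to\cdots$ *fair* if all its steps are outermost and, for every redex position $p$ of every $t_n$, some step from $t_n$ onwards takes place at or above $p$. A finite fair reduction ends in a normal form. Every term has a fair reduction: always contract the outermost redex at or above a redex that has waited longest.

Fair reductions are outermost-fair in the usual sense, since each outermost redex is eventually contracted or ceases to be outermost. The following known results therefore apply.

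**Theorem 1** ([17]; for almost orthogonal systems see also [15, 16]).

1. *In a weakly orthogonal TRS, a term with a normal form has no infinite fair reduction.*
2. *In an almost orthogonal TRS, if $t$ reduces to a head-normal form, then every fair reduction from $t$ contains a head-normal form.*

## 3 Rewriting with Regular Forbidden Patterns

An *ordinary forbidden pattern* [9] is a triple $\langle u,o,\lambda\rangle$ with $o\in Pos(u)$ and $\lambda\in\{h,b,a\}$. If $u$ matches $t|_q$, we say that the match is *anchored* at $q$ and *marks* $q.o$. It forbids rewriting at the marked position if $\lambda=h$, strictly below it if $\lambda=b$, and strictly above it if $\lambda=a$. Thus the anchor is comparable with every position that the match forbids. For a finite set $\Pi$ of patterns, $\to_\Pi$ consists of the steps at positions that are not forbidden.

An *automaton* is a deterministic complete bottom-up finite tree automaton, that is, a finite algebra $\mathcal A$. We write $\mathcal A(t)$ for the state of $t$.

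**Definition 1 (regular pattern).** A *regular forbidden pattern* over $\mathcal A$ is a linear pattern in which every variable carries a state. A variable $x^q$ matches only terms $t$ with $\mathcal A(t)=q$.

**Definition 2 (finite-state strategy).** A *finite-state strategy* consists of an automaton $\mathcal A$ and values

$$\mu(f,q_1,\dots,q_n)\in\{\mathit{stop},\mathit{here},1,\dots,n\}$$

for all $n$-ary symbols $f$ and states $q_i$. On $f(t_1,\dots,t_n)$ it consults $\mu(f,\mathcal A(t_1),\dots,\mathcal A(t_n))$. Accordingly it stops, selects the root (which must be a redex), or continues in the indicated argument. A *run* is a maximal sequence of selected steps.

This is context-sensitive rewriting [14] with a replacement map that depends on the states of the arguments. To express it by regular patterns, take for each $u=f(x_1^{q_1},\dots,x_n^{q_n})$

- the pattern $\langle u,\epsilon,h\rangle$ if $\mu(f,q_1,\dots,q_n)\neq\mathit{here}$, and
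- the patterns $\langle u,i,h\rangle$ and $\langle u,i,b\rangle$ for every argument position $i\ne\mu(f,q_1,\dots,q_n)$.

Then exactly the selected position is allowed.

Before using the additional power of regular patterns, we show that ordinary ones fall short.

**Example 2.** The TRS $\mathcal B$ has a sort $W$ with constructors $\mathsf s,\mathsf c_1,\mathsf c_2,\mathsf c_3$ and a sort $\mathit{Bool}$ with constructors $0,1$. The defined symbols $\mathsf F,\mathsf I,\mathsf A,\mathsf E_1,\mathsf E_2,\mathsf E_3$ have result sort $\mathit{Bool}$. With indices taken modulo 3, the rules are

$$\begin{array}{lll}
\mathsf F(x,0,1)\to0&\mathsf F(1,x,0)\to0&\mathsf F(0,1,x)\to0\\
\mathsf F(0,0,0)\to0&\mathsf F(1,1,1)\to0&\\
\mathsf I(0)\to0&\mathsf I(1)\to1&\\
\mathsf E_i(\mathsf c_i,y)\to\mathsf A(y)&\mathsf E_{i+1}(\mathsf c_i,y)\to0&\mathsf E_{i+2}(\mathsf c_i,y)\to1
\end{array}$$

$$\mathsf E_j(\mathsf s(x),y)\to\mathsf I(\mathsf E_j(x,y))\qquad\quad \mathsf A(y)\to\mathsf F(\mathsf E_1(y,y),\mathsf E_2(y,y),\mathsf E_3(y,y)).$$

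The first row defines Berry's function, and $\mathcal B$ is an orthogonal constructor system. For $y=\mathsf s^n(\mathsf c_i)$ we have $\mathsf A(y)\to^*0$, by evaluating the two arguments of $\mathsf F$ other than the $i$-th. The rules for $\mathsf F$ cover all eight triples of values. By induction, every ground term of sort $\mathit{Bool}$ reduces to $0$ or $1$. Hence $\mathcal B$ is weakly normalizing on well-sorted ground terms, and $0,1$ are the only ground head-normal forms of sort $\mathit{Bool}$.

**Theorem 2.** *Let $\Pi$ be a finite set of ordinary forbidden patterns for $\mathcal B$, linear or not. If all well-sorted ground $\Pi$-normal forms are head-normal forms, then some well-sorted ground term has an infinite $\Pi$-reduction.*

*Proof.* By assumption, every ground term of sort $\mathit{Bool}$ other than $0,1$ has an allowed redex. Let $d\geq 1$ exceed the depth of all positions in the patterns, and put $y_i=\mathsf s^d(\mathsf c_i)$. For $k\in\{0,\dots,d\}^3$ let

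$$B_i(k)=\mathsf I^d(\mathsf F(e_1,e_2,e_3)),\qquad e_j=\mathsf I^{k_j}(\mathsf E_j(\mathsf s^{d-k_j}(\mathsf c_i),y_i)).$$

Each $e_j$ contains exactly one redex, and $B_i(k)$ has no others. This redex must be allowed in the term $e_j$ on its own. In $B_i(k)$ it can therefore be forbidden only by a match anchored at or above $\mathsf F$. Such a match reaches no occurrence of $\mathsf c_i$, and renaming $\mathsf c_i$ preserves equalities between subterms. So the set of $j$ whose redex is allowed in $B_i(k)$ does not depend on $i$.

Start with $k=(0,0,0)$. As long as possible, increase a component $k_j<d$ whose redex is allowed. For the final $k$ some $j$ still has an allowed redex, so $k_j=d$. Choose $i=j$ and put $w=\mathsf I^d(\mathsf A(y_j))$. Let $D$ be $B_j(k)$ with a hole in place of $e_j$. The only redex of $w$ is allowed, so

$$w\to_\Pi B_j(0,0,0)\to_\Pi^*D[\mathsf I^d(\mathsf E_j(\mathsf c_j,y_j))]\to_\Pi D[w].\tag{1}$$

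We claim that these steps remain allowed inside $D^m[\ ]$ for every $m$. This gives the infinite reduction $w\to_\Pi^+D[w]\to_\Pi^+D^2[w]\to_\Pi^+\cdots$.

Suppose that a match forbids one of them. Its anchor cannot lie within the hole of $D^m$, since it would then forbid the step in (1). So the anchor lies in one copy of $D$, on the path to the hole of that copy. This hole contains a term $\mathsf I^d(v)$ with $v$ rooted by $\mathsf A$ or $\mathsf F$, and the step takes place within $v$. The match does not reach $v$. It therefore comes from a $b$-pattern and marks a position on the path above $v$.

At most one variable occurrence of the pattern lies on this path, and it is bound to a term containing $v$. All other variable occurrences are bound to subterms of the other two arguments of $\mathsf F$, which contain neither $\mathsf A$ nor $\mathsf F$. So a variable on the path occurs only once in the pattern. Consequently the match survives if $v$ is replaced by $\mathsf E_j(\mathsf c_j,y_j)$. It then forbids the last step of (1), a contradiction. ∎

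## 4 A Fair Finite-State Strategy

In this section $\mathcal R$ need only be left-linear. All steps use the first applicable rule.

A function on terms is *finite-state* if its value is determined by the state of the term in some automaton. A set is *regular* if its characteristic function is finite-state. The functions $\lceil t\rceil$ and $\lceil\omega(t)\rceil$ are finite-state. We use two closure properties, both of which are effective.

**Lemma 1.**

1. *Let $g$ have finite range. Suppose that for some $d$, the value $g(t)$ is determined by the symbols of $t$ at depth at most $d$, the states of some automaton at these positions, and the values of $g$ at those of these positions that are not the root. Then $g$ is finite-state.*
2. *If $g$ is finite-state, so is $t\mapsto g(t^\circ)$, with a default value on non-redexes.*

*Proof.* For (1), let the new state record the symbol, the old state and the value of $g$ at every position of depth at most $d$. The entries below the root are copied from the states of the arguments, and those at the root are computed from them.

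For (2), the state of $t^\circ=r\sigma$ is determined by the rule $l\to r$ and the states of the terms $x\sigma$. These terms occur in $t$ at depth less than $K$, so (1) applies. ∎

No strategy without memory can be fair to every redex. Given the rule $\mathsf a\to\mathsf a$, once it selects $\mathsf a$ it does so forever. We first isolate the redexes that will be passed over.

**Definition 3 (idle, stuck).** A redex $t$ is *idle* if $\lceil t^\circ\rceil=\lceil t\rceil$. It is *stuck* if all of $t,t^\circ,t^{\circ\circ},\dots$ are idle.

**Lemma 2.** *The set of stuck redexes is effectively regular.*

*Proof.* Fix the crown $\pi$ of a redex, and let $l\to r$ be its rule. Define a partial map $\varphi$ on positions as follows. If a variable occurs at $q$ in $r$ and at $p$ in $l$, put $\varphi(q.v)=p.v$ for all $v$. For a term $t$ with crown $\pi$, the equation $t^\circ(w)=f$ is equivalent to $t(\varphi(w))=f$ if $\varphi(w)$ is defined, and to $r(w)=f$ otherwise.

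Let $P$ be the least set of pairs that contains $(w,\pi(w))$ for all non-$\Omega$ positions $w$ of $\pi$ and is closed under $(w,f)\mapsto(\varphi(w),f)$ where defined. We claim that $t$ is stuck with crown $\pi$ if and only if

- (i) $t(w)=f$ for all $(w,f)\in P$, and
- (ii) $r(w)=f$ for all $(w,f)\in P$ with $\varphi(w)$ undefined.

If $t$ is stuck with crown $\pi$, then so is $t^\circ$. Induction on the generation of $P$ gives (i) for all such $t$ simultaneously. Applying (i) to $t^\circ$ gives (ii). Conversely, (i) implies $\lceil t\rceil=\pi$, and together with (ii) it implies (i) for $t^\circ$. Hence $t$ is stuck.

If $P$ is infinite, no term satisfies (i). If $P$ is finite, (i) is a test of bounded depth. Finally, $\varphi$ is given by finitely many prefix rewrite rules on words. By Büchi's theorem [2], the words reachable from a given word by such rules form an effectively regular language. So we can decide whether $P$ is finite, and list it if it is. ∎

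Next we construct the clock. One would like to count redexes modulo 2, but a step may create, copy and erase other redexes. We deal with creation by counting only one crown at one depth modulo $K$. We deal with copying and erasing by counting in advance what the arguments of a redex will contribute after its contraction.

**Definition 4 (clock).** Let $\pi$ be the crown of a redex, with rule $l\to r$, and let $j\in\mathbb Z/K\mathbb Z$. For $t=f(t_1,\dots,t_n)$ define $\gamma_{\pi,j}(t)\in\mathbb Z/2\mathbb Z$ by

$$\gamma_{\pi,j}(t)=\begin{cases}1+\displaystyle\sum_{q\in Pos_V(r)}\gamma_{\pi,-|q|}(t^\circ|_q)&\text{if }j=0\text{ and }\lceil t\rceil=\pi,\\[3mm] \displaystyle\sum_{i=1}^n\gamma_{\pi,j-1}(t_i)&\text{otherwise,}\end{cases}$$

where $Pos_V(r)$ is the set of variable positions of $r$. The *clock* $\kappa(t)$ is the vector of all $\gamma_{\pi,j}(t)$. We fix a linear order on its finitely many possible values.

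Each $t^\circ|_q$ in the first clause is a proper subterm of $t$ at depth less than $K$. So $\kappa$ is well defined, and it is finite-state by Lemma 1.

**Lemma 3.** *If $t\to t'$ contracts an outermost redex that is not idle, then $\kappa(t)\ne\kappa(t')$.*

*Proof.* Let $\rho=t|_p$ be the redex, $\pi$ its crown and $l\to r$ its rule. We compare $\gamma_{\pi,|p|}(t)$ with $\gamma_{\pi,|p|}(t')$.

Follow the recursion along the path to $p$. At a position $q<p$ the index is $|p|-|q|$. In $t$ the second clause applies at $q$, because $t|_q$ is not a redex. It also applies in $t'$. Indeed, either $0<|p|-|q|<K$ and the index is nonzero, or $|p|-|q|\ge K$ and $\lceil t'|_q\rceil=\lceil t|_q\rceil\ne\pi$. The contributions from outside the path agree, so

$$\gamma_{\pi,|p|}(t)-\gamma_{\pi,|p|}(t')=\gamma_{\pi,0}(\rho)-\gamma_{\pi,0}(\rho^\circ).$$

In computing $\gamma_{\pi,0}(\rho^\circ)$, the second clause applies at every non-variable position $q$ of $r$. For $q=\epsilon$ this holds because $\rho$ is not idle, and otherwise because $0<|q|<K$. Hence

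$$\gamma_{\pi,0}(\rho^\circ)=\sum_{q\in Pos_V(r)}\gamma_{\pi,-|q|}(\rho^\circ|_q)=\gamma_{\pi,0}(\rho)-1.$$

This equation also holds when $r$ is a variable. So the two values differ. ∎

**Example 3.** For the single rule $\mathsf a\to\mathsf g(\mathsf a)$ and $K=2$, we have $\gamma_{\mathsf a,j}(\mathsf g^n(\mathsf a))=1$ exactly if $n\equiv j\pmod 2$. The clock alternates between two values along $\mathsf a\to\mathsf g(\mathsf a)\to\cdots$.

**Lemma 4.** *In an infinite sequence of outermost steps that contracts no stuck redex, the clock increases infinitely often and decreases infinitely often.*

*Proof.* Contracting an idle outermost redex does not change the set of outermost redex positions. Suppose that all steps from some point on were idle. Then one of these finitely many positions would be contracted infinitely often, and no other step would affect the subterm there. That subterm would be stuck.

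So infinitely many steps are not idle, and the clock changes infinitely often by Lemma 3. Since its range is finite, it changes infinitely often in both directions. ∎

The strategy has one parameter, a set $X$ of terms that it does not enter.

**Definition 5 (the strategy $\mathcal S_X$).** Let $X$ be a regular set containing all stuck redexes. We define by recursion whether a term $t$ is *live* and, if so, which step $t\to t^+$ is selected. The *mode* of a live term is *up*, *down* or *level* according as $\kappa(t^+)$ is greater than, less than or equal to $\kappa(t)$.

1. If $t\in X$, then $t$ is not live.
2. If $t\notin X$ is a redex, then $t$ is live and its root is selected.
3. Otherwise $t=f(t_1,\dots,t_n)$ is live if and only if some argument is live. In that case let $t_a$ be the first live argument. The selected step is that of
   - (a) the first live argument of mode level, if there is one;
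   - (b) otherwise, the first live argument whose mode differs from that of $t_a$, if there is one;
   - (c) otherwise, $t_a$.

The strategy stops on terms that are not live.

**Example 4.** Add the rules $\mathsf a\to\mathsf b$ and $\mathsf b\to\mathsf a$ to Example 1, and let $X$ be the set of stuck redexes. One of $\mathsf a,\mathsf b$ has mode up and the other has mode down. The run

$$\mathsf{or}(\mathsf a,\mathsf a)\to\mathsf{or}(\mathsf b,\mathsf a)\to\mathsf{or}(\mathsf b,\mathsf b)\to\mathsf{or}(\mathsf a,\mathsf b)\to\mathsf{or}(\mathsf a,\mathsf a)\to\cdots$$

uses (c) and (b) in turn, and thus serves both arguments.

Call $p$ *exposed* in $t$ if $p$ is an outermost redex position and $t|_q\notin X$ for all $q\le p$. A term is live exactly if it has an exposed position. The selected position is always exposed.

**Theorem 3.** *Let $\mathcal R$ be a finite left-linear TRS and $X$ a regular set containing its stuck redexes. Then $\mathcal S_X$ is a finite-state strategy, computable from $\mathcal R$ and an automaton for $X$. In any run $t_0\to t_1\to\cdots$, a position that is exposed in $t_N$ and in all later terms is selected in some $t_n$ with $n\ge N$.*

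*Proof.* Take an automaton $\mathcal A$ that determines crowns, clocks and membership in $X$. Put $g(t)=\mathcal A(t^+)$ for live $t$, and $g(t)=\bot$ otherwise. The pair $(\mathcal A(t),g(t))$ determines whether $t$ is live and what its mode is.

In case 2 of the definition, $g(t)=\mathcal A(t^\circ)$. In case 3, the pairs of the arguments determine the chosen index $i$, and

$$g(t)=f_{\mathcal A}(\mathcal A(t_1),\dots,g(t_i),\dots,\mathcal A(t_n)).$$

By Lemma 1, $g$ is finite-state. The product of $\mathcal A$ with an automaton for $g$ therefore determines $\mu$.

Now suppose that $p$ is exposed from time $N$ on and never selected. Then the run is infinite, and all steps from time $N$ on are parallel to $p$. Let $q$ be the longest prefix of $p$ such that infinitely many steps take place at or below $q$. Then $q<p$, say $q.i\le p$. The subterm at $q$ keeps its root symbol and always falls under case 3.

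Let $J$ be the set of its arguments that receive infinitely many steps. Then $J\ne\emptyset$ and $i\notin J$. Increase $N$ so that the arguments outside $J$ no longer change.

For $j\in J$, the successive values of argument $j$ form an infinite run of $\mathcal S_X$. So this argument is always live, and by Lemma 4 it has each of the modes up and down at arbitrarily late times. Argument $i$ is live too, and the index $a$ of the first live argument is constant.

We now find $j\in J$ and $m\in\{\text{up},\text{down}\}$ such that argument $j$ is never chosen while it has mode $m$.

- Suppose that a live argument outside $J$ has mode level. Then (a) always applies. Take any $j\in J$ and $m=\text{up}$.
- Otherwise, suppose that $a\notin J$. Take any $j\in J$, and let $m$ be the mode of argument $a$. None of (a), (b), (c) chooses $j$ in this mode.
- Otherwise $a\in J$. Take $j=a$, and let $m$ be the opposite of the mode of argument $i$. When argument $a$ has mode $m$, either (a) or (b) applies and chooses another argument.

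At some time after $N$, argument $j$ has mode $m$. It is then never chosen again, contradicting $j\in J$. ∎

## 5 Computing Meaningful Results

From now on $\mathcal R$ is weakly orthogonal. Call a term $t$ *finished* if $\omega(t)$ contains no $\Omega$ at depth less than $K$. We use two regular sets:

$$X_0=\{t\mid t\text{ is stuck}\},\qquad X_1=X_0\cup\{t\mid t\text{ is finished}\}.$$

For each $s\in X_1$ fix a fair reduction $\theta_s$ from $s$. For stuck $s$, take $s\to s^\circ\to s^{\circ\circ}\to\cdots$. For finished $s$, take any fair reduction. In both cases $\lceil\cdot\rceil$ and $\lceil\omega(\cdot)\rceil$ are constant along $\theta_s$. For stuck terms this holds by definition and because $\omega$ maps redexes to $\Omega$. For finished terms it holds because $\omega$ is monotone along reductions.

The next lemma completes a run to a fair reduction without disturbing it.

**Lemma 5.** *Let $X\in\{X_0,X_1\}$, and let $t_0\to t_1\to\cdots$ be a run of $\mathcal S_X$. There is a fair reduction from $t_0$ each of whose terms arises from some $t_n$ by replacing pairwise parallel subterms $s\in X$ by terms of $\theta_s$. If $X=X_0$ and this reduction is finite, then it is the run itself.*

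*Proof.* If the run is finite, let $t_n$ denote its last term for all larger $n$. Call $p$ *abandoned from time $n$* if $t_n|_p\in X$ and, for all $m\ge n$ and $q<p$, the term $t_m|_q$ is neither a redex nor in $X$. From that time on, all steps of the run are parallel to $p$. Distinct abandoned positions are parallel.

We construct the reduction in stages $n=0,1,\dots$. In stage $n$, for each position $p$ abandoned from time $n$, perform at $p$ the next step of $\theta_s$ with $s=t_n|_p$, if there is one. Then perform the step from $t_n$ to $t_{n+1}$, if there is one.

The inserted steps preserve the crowns at abandoned positions. So before the step of the run in stage $n$, the current term and $t_n$ have the same redex positions, except strictly below positions abandoned from time $n$. In particular, all steps are possible and outermost.

For fairness, let $p$ be a redex position of such a term. If $p$ is at or below a position abandoned from time $n$, the inserted fair reduction provides a step at or above $p$. Otherwise $p$ is a redex position of $t_n$. Suppose that no later step of the run is at or above $p$. Then $t_m|_p=t_n|_p$ for all $m\ge n$.

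Let $q$ be the shortest prefix of $p$ such that $t_m|_q$ is a redex or lies in $X$ for some $m\ge n$. From time $m$ on, this subterm does not change: no step is at or above $q$, and no position strictly below $q$ is exposed. If it were not in $X$, then $q$ would be exposed forever without being selected, contrary to Theorem 3. So $q$ is abandoned, and the fair reduction inserted at $q$ provides a step at or above $p$.

Finally, for $X=X_0$ any abandoned position causes infinitely many inserted steps. This proves the last claim. ∎

**Lemma 6.** *If $t\to^*s$, then every fair reduction from $t$ contains a term $v$ with $\omega(s)\sqsubseteq\omega(v)$.*

*Proof.* Obtain $u$ from $\omega(s)$ by replacing the occurrences of $\Omega$ by distinct variables. Add the rule $\mathsf{test}(u)\to\mathsf{ok}$, where both symbols are fresh. As $\omega(s)$ is rigid, there are no new overlaps. So the extended system is weakly orthogonal, and in it $\mathsf{test}(t)$ has the normal form $\mathsf{ok}$.

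Suppose that no term of the given reduction is an instance of $u$. Placing the reduction below $\mathsf{test}$ then gives a fair reduction of the extended system. By Theorem 1 it is finite. So it ends in a normal form other than $\mathsf{ok}$, contradicting confluence.

Hence $\omega(s)\sqsubseteq v$ for some term $v$ of the reduction. Since $\omega(s)$ is rigid, $\omega(s)\sqsubseteq\omega(v)$. ∎

**Theorem 4.** *From a finite weakly orthogonal TRS one can compute a finite-state strategy whose run $t=t_0\to t_1\to\cdots$ from any term $t$ has the following properties.*

1. *If $t$ has a normal form, then the run is finite and ends in it.*
2. *If $t\to^*s$, then $\omega(s)\sqsubseteq\omega(t_n)$ for some $n$. In particular, the run produces every constructor prefix of every reduct of $t$.*
3. *If the TRS is almost orthogonal and $t$ reduces to a head-normal form, then some $t_n$ is a head-normal form.*

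*Proof.* Take $\mathcal S_{X_0}$, which is finite-state and computable by Lemma 2 and Theorem 3. Consider the fair reduction given by Lemma 5.

(1) By Theorem 1 this reduction is finite. It therefore ends in the normal form and equals the run.

(2) By Lemma 6 it contains a term $v$ with $\omega(s)\sqsubseteq\omega(v)$. This term arises from some $t_n$ by replacing redexes by redexes, so $\omega(v)=\omega(t_n)$.

(3) By Theorem 1 it contains a head-normal form $v$, which arises from some $t_n$ by rewriting stuck subterms. Since $v$ is not a redex, $t_n\to^*v$ without root steps.

Suppose that $t_n$ reduces to a redex. Then it reduces to a redex $w$ without root steps. By confluence, applied to the arguments, $v$ and $w$ have a common reduct reached without root steps. In an almost orthogonal system, non-root steps turn redexes into redexes. So $v$ reduces to a redex, a contradiction. ∎

For a fixed TRS, one bottom-up pass and one descent find the redex in linear time. If states are cached in the nodes, a step requires new states only for the right-hand side and the path to the root.

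The strategy may stop at a reducible term, which then has no normal form. If one requires a step from every reducible term, let $\mu$ lead to the leftmost-outermost redex in terms that are not live. Theorem 4 remains true.

## 6 Obtaining Termination

The strategy $\mathcal S_{X_0}$ keeps evaluating infinite data structures. To obtain termination, we also stop it at finished subterms. Let $\Pi_{\mathcal R}$ be the finite set of regular forbidden patterns associated with $\mathcal S_{X_1}$ as in Section 3. It is computable from $\mathcal R$.

**Theorem 5.** *Let $\mathcal R$ be a finite weakly orthogonal TRS. Let $T$ be a set of ground terms closed under subterms and rewriting, for instance the set of all well-sorted ground terms. The following are equivalent.*

1. *Every term in $T$ reduces to a strong head-normal form.*
2. *Some subrelation of $\to_{\mathcal R}$ terminates on $T$, and all its normal forms in $T$ are strong head-normal forms.*
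3. *The relation $\to_{\Pi_{\mathcal R}}$ terminates on $T$, and all its normal forms in $T$ are strong head-normal forms.*

*Proof.* Clearly (3) implies (2), and (2) implies (1). Assume (1).

We first show by induction on $k$ that every $t\in T$ has a reduct $s$ such that $\omega(s)$ contains no $\Omega$ at depth less than $k$. For $k=0$ there is nothing to prove. For the step, reduce $t$ to a strong head-normal form and apply the induction hypothesis to its arguments. The result $f(s_1,\dots,s_n)$ is still a strong head-normal form, so its approximant is $f(\omega(s_1),\dots,\omega(s_n))$, as required. Taking $k=K$, every $t\in T$ has a finished reduct.

Now consider the run of $\mathcal S_{X_1}$ from $t$, which is the unique maximal $\Pi_{\mathcal R}$-reduction from $t$. By Lemma 6, the fair reduction of Lemma 5 contains a finished term $v$. This term arises from a term $t_n$ of the run by replacing subterms by terms with the same value of $\lceil\omega(\cdot)\rceil$. That value is computed bottom-up, so $\lceil\omega(t_n)\rceil=\lceil\omega(v)\rceil$.

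Thus $t_n$ is finished. It is a strong head-normal form and belongs to $X_1$, so the run ends there. This proves (3). ∎

Condition (1) holds in particular if every term in $T$ has a constructor-rooted reduct, that is, for productive systems. So $\Pi_{\mathcal B}$ succeeds on Example 2, where by Theorem 2 all ordinary patterns fail.

If $T$ is regular, the second half of (3) is an inclusion between regular sets, and hence decidable. Only the termination of one explicitly given relation then remains to be proved.

The word "strong" cannot be dropped from Theorem 5, as the following example shows.

**Example 5.** Take an orthogonal TRS that simulates, by root steps on configurations, a Turing machine with an undecidable halting problem. Change each transition $l\to r$ into $l\to\mathsf H(r)$, let halting configurations rewrite to $0$, and add $\mathsf H(0)\to0$. Let $T$ be the closure of the set of configurations under subterms and rewriting.

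Every term in $T$ has a head-normal form. A configuration from which the machine halts has only the head-normal form $0$. Any other configuration has only head-normal forms rooted by $\mathsf H$. So a decidable restriction that terminates on $T$ and always ends in a head-normal form would decide the halting problem.

## 7 Conclusion and Related Work

Regular constraints on the variables of forbidden patterns suffice to normalize all finite weakly orthogonal systems. They also suffice to obtain termination with strong head-normal forms whenever any restriction can. The patterns are computed from the rules alone, without search.

The closest earlier results are those of Kennaway [13] and of Antoy and Middeldorp [1]. The plan of imitating outermost-fair reduction while passing over useless redexes is taken from [1]. What is new here is that both the recognition of these redexes and the scheduling of the others can be done by a finite automaton. The strategy of [1] also normalizes some systems that are not weakly orthogonal, about which we make no claim.

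Clauses (b) and (c) of Definition 5 adapt Dijkstra's self-stabilizing token ring [5]. Extracting a bit by comparing a value with its successor is a familiar symmetry-breaking device (cf. [3]). Rewriting controlled by tree automata was studied by Jacquemard, Kojima and Sakai [12]. Endrullis and Hendriks used finite algebras to express outermost rewriting by context-sensitive rewriting [7]. They also reduced productivity of strongly sequential constructor systems to context-sensitive termination [8]. Theorem 5 needs neither sequentiality nor the constructor discipline, but its target formalism is richer.

In contrast to the call-by-need strategies of [4, 6, 11], ours may contract redexes that are not needed, and we claim no optimality for the length of its runs. The automaton can also be very large.

Moreover, normalization cannot be strengthened to cofinality. Consider the orthogonal rule $\mathsf f(x,y)\to\mathsf f(x,x)$ with constructors $\mathsf p,\mathsf s,0$. Any automaton gives the same state to two distinct numerals $u$ and $v$. Starting from $\mathsf p(\mathsf f(u,v),\mathsf f(u,v))$, a finite-state strategy therefore only ever selects one of the two arguments. It never reaches $\mathsf p(\mathsf f(u,u),\mathsf f(u,u))$, a reduct that rewrites only to itself.

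Two questions remain open. The first is whether counting depths modulo $K$ is necessary, or whether a strategy definable in first-order logic on trees always exists. The second is how efficiently a normalizing step can be chosen without memory in weakly orthogonal systems with bound variables.
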